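\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vmax}{V_{\max}}
\newcommand{\gmax}{G_{\max}}
\newcommand{\numin}{\nu_{\min}}
\newcommand{\wh}{\hat{w}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\ew}{\varepsilon_{w,k}}
\newcommand{\eq}{\varepsilon_{Q,k}}
\newcommand{\err}{\mathcal{E}_k}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\title{A Short Convergence Proof for Off-Policy Policy Gradient\\ with State Distribution Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
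\maketitle

\begin{abstract}
We revisit the convergence theorem of Liu, Swaminathan, Agarwal and Brunskill for OPPOSD, an off-policy actor-critic method that reweights states by an estimated distribution ratio. Their proof develops a general result on biased stochastic gradients and then bounds a bias and a variance. We give a proof consisting of two inequalities and a telescoping sum. It holds on every sample path and has no variance calculation. A one-state example shows that the theorem as printed needs two corrections: its leading term lacks the smoothness constant, and it omits the error of sampling a mini-batch. We prove the corrected theorem under the original assumptions, with the original dependence on the errors of the ratio and the critic.
\end{abstract}

\section{INTRODUCTION}

Logged decisions are often the only data from which a better policy can be learned. A policy gradient method run on such data has to account for the fact that the logging policy and the learned policy visit different states. The OPPOSD algorithm of \citet{liu2019} does so by weighting each sample with an estimate of the ratio of the two state distributions. The main result of that paper, its Theorem~3, bounds the average squared gradient of the return over $K$ iterations by a term of order $1/K$ plus the mean squared errors of the ratio and the critic.

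In this paper we give a short proof of this guarantee. The original argument treats the update as a stochastic oracle, so it needs a bound on the bias, a bound on the variance, and an abstract convergence theorem to combine them. We observe that each term of the guarantee comes from one deterministic inequality. Expanding the product of the two estimates gives three errors, which are the three terms in the theorem. Completing a square gives the $1/K$ term. The whole proof is Appendix~\ref{app:main}.

The statement needs some care, because \emph{as printed it is false}. Its leading term $2\vmax/K$ must carry the smoothness constant $L$. Moreover, at the step size used in the original proof, a mini-batch of fixed size can leave a lasting error even when both estimates are exact. We therefore prove the bound with leading term $2L\vmax/K$ and an explicit sampling term, without adding any assumption on the MDP or the estimates. The sampling term is zero when the update is averaged exactly, and it is absorbed by the original error term when the mini-batches are large enough.

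\paragraph{Related Work}
The closest argument is Appendix~B of \citet{liu2019}, which adapts \citet{ghadimi2013}; we know of no other proof of their theorem. Our Cauchy--Schwarz step is a rearrangement of their bias estimate. Our other inequality, \eqref{eqn:ascent} below, is standard for inexact gradient methods. It appears as equation~(2.3) of \citet{friedlander2012}, who also control sampling error by growing the batch, and a version of it is used for non-convex problems by \citet{li2021}. We claim neither inequality as new. Our contribution is to show that the two suffice, even for sampled updates of infinite variance, and to identify the corrections that the theorem needs.

Later analyses of biased stochastic gradients, such as that of \citet{ajalloeian2020}, can replace the abstract part of the original proof, but they still require a variance bound. Analyses for heavy-tailed noise \citep{fatkhullin2025,zliu2026} require a moment of order greater than one. The assumptions here guarantee only a first moment. \citet{xu2021} and \citet{huang2022} obtain finite-time guarantees for other algorithms with ratio correction, including the cost of learning the estimates with linear features.

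\section{PRELIMINARIES}

Consider an MDP with states $\mathcal{S}$, discrete actions $\mathcal{A}$, transition kernel $P$, rewards $r(s,a)\in[0,1]$, initial distribution $p_0$ and discount $\gamma\in(0,1)$. Policies $\pi_\theta$ are differentiable in $\theta\in\R^d$. If $d^\theta_t$ is the law of the state at time $t$ under $\pi_\theta$, set
\[
d^\theta=(1-\gamma)\sum_{t\ge0}\gamma^t d^\theta_t,\qquad
Q^\theta(s,a)=\E_{\pi_\theta}\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big].
\]
The normalized return is $R^\theta=(1-\gamma)\,\E_{s\sim p_0,\,a\sim\pi_\theta}[Q^\theta(s,a)]$. Data come from a policy $\nu$, and $w_\theta$ is the density of $d^\theta$ with respect to $d^\nu$. We write $\E_\nu$ for the average over $s\sim d^\nu$ and $a\sim\nu(\cdot|s)$, with everything else held fixed.

The following is Assumption~2 of \citet{liu2019}, without their Lipschitz condition on $R^\theta$, which we do not use.

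\begin{assumption}\label{assum}
There are finite positive constants such that, for all $s,a,\theta,\theta'$:
\begin{enumerate}[nosep]
\item $\norm{\nabla_\theta\pi_\theta(a|s)}\le\gmax$;
\item $Q^\theta(s,a)\le\vmax$;
\item $\nu(a|s)\ge\numin$;
\item $\E_\nu[w_\theta^2]\le\sigma_w^2$;
\item $R^\theta$ is differentiable and $\norm{\nabla R^\theta-\nabla R^{\theta'}}\le L\norm{\theta-\theta'}$.
\end{enumerate}
\end{assumption}

In particular, $Q^\theta$ and $R^\theta$ lie in $[0,\vmax]$. Let $h_\theta(s,a)=\nabla_\theta\pi_\theta(a|s)/\nu(a|s)$ be the importance-weighted score, so that $\norm{h_\theta}\le H:=\gmax/\numin$. The policy gradient theorem \citep{sutton2000} states that
\begin{equation}\label{eqn:pg}
\nabla R^\theta=\E_\nu\big[w_\theta\,Q^\theta\,h_\theta\big].
\end{equation}
This classical identity is also the starting point of \citet{liu2019}. For completeness, Appendix~\ref{app:pg} derives it for general state spaces.

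\section{ALGORITHM: OPPOSD}

At iteration $k$, the algorithm holds a parameter $\theta_k$ and receives estimates $\wh_k$ and $\Qh_k$. They may be random and unbounded. All that is known about them is that, for given numbers $\ew,\eq\ge0$,
\begin{equation}\label{eqn:mse}
\E_\nu\big[(\wh_k-w_{\theta_k})^2\big]\le\ew^2,\qquad
\E_\nu\big[(\Qh_k-Q^{\theta_k})^2\big]\le\eq^2 .
\end{equation}
Substituting them in \eqref{eqn:pg} gives the integrand $X_k=\wh_k\Qh_k h_{\theta_k}$. With the step size $1/L$ of the original proof, the actor update is
\begin{equation}\label{eqn:update}
\theta_{k+1}=\theta_k+\zeta_k/L,\qquad \zeta_k=\E_\nu[X_k]+\xi_k ,
\end{equation}
where $\xi_k$ is whatever error is made in computing the average. The \emph{exact update} has $\xi_k=0$. In the \emph{mini-batch update}, $\zeta_k$ is the mean of $X_k$ over $m_k$ fresh independent draws of $(s,a)$. The pseudo-code of \citet{liu2019} also divides by the batch mean of $\wh_k$. Their proof leaves this step out, and we treat it in Appendix~\ref{app:norm}.

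With the notation
\[
\err=\frac{\big(\ew^2\vmax^2+\eq^2(\sigma_w^2+\ew^2)\big)\,\gmax^2}{\numin^2},
\]
their Theorem~3 asserts that Assumption~\ref{assum} and \eqref{eqn:mse} imply
\begin{equation}\label{eqn:printed}
\frac1K\sum_{k=1}^K\E\norm{\nabla R^{\theta_k}}^2\le\frac{2\vmax}{K}+\frac1K\sum_{k=1}^K O(\err).
\end{equation}

\section{CONVERGENCE RESULT}

We first use an example to determine how \eqref{eqn:printed} has to be amended. We then state the amended theorem and recover the original conclusions from it.

\paragraph{A hard example for the printed bound}
Take one state, $\gamma=1/2$, four actions with rewards $(1,0,\frac16,\frac16)$, and uniform $\nu$. For a scale $c>0$, let
\[
\pi_\theta=\tfrac14\,\big(1+\cos c\theta,\ 1-\cos c\theta,\ 1+\sin c\theta,\ 1-\sin c\theta\big).
\]
Give the algorithm the true ratio and the true critic, so that $\err=0$.

\begin{proposition}\label{prop:example}
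This example satisfies Assumption~\ref{assum} with $\vmax=2$ and $L=c^2/4$, and its return is Lipschitz.
\begin{enumerate}[nosep,label=(\roman*)]
\item If $c>8$ and $\sin c\theta_1=1$, then \eqref{eqn:printed} fails for every $K$, whatever the update rule.
\item For every $c$ and $\theta_1$, every fixed batch size and every fixed step size in $(0,1/L]$, the mini-batch update has $\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\E\norm{\nabla R^{\theta_k}}^2>0$.
\end{enumerate}
\end{proposition}

Thus the leading term has to depend on the scale of the parametrization, and a bound for arbitrary batches has to include a sampling term. The calculations are in Appendix~\ref{app:example}.

\paragraph{The corrected guarantee}
These two changes are enough.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{assum} and \eqref{eqn:mse} hold. Then every run of \eqref{eqn:update}, with arbitrary errors $\xi_k$, satisfies
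\[
\frac1K\sum_{k=1}^K\norm{\nabla R^{\theta_k}}^2\le\frac{2L\vmax}{K}+\frac1K\sum_{k=1}^K\min\big\{4\err+4\norm{\xi_k}^2,\ 2L\vmax\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The second entry of the minimum says that one bad step, however long, can lose no more than the range of the return. This is why no variance bound is needed when we take expectations.

\begin{corollary}\label{cor:rate}
Under the assumptions of Theorem~\ref{thm:main}, the bound
\begin{equation}\label{eqn:corrected}
\frac1K\sum_{k=1}^K\E\norm{\nabla R^{\theta_k}}^2\le\frac{2L\vmax}{K}+\frac CK\sum_{k=1}^K\err
\end{equation}
holds in each of the following cases:
\begin{enumerate}[nosep,label=(\alph*)]
\item for the exact update, with $C=4$;
\item for the mini-batch update, with $C=5$, if $\err>0$ and each $m_k$ is at least a finite threshold, which depends on the problem and on $\theta_k,\wh_k,\Qh_k,\err$;
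\item for the mini-batch update, with $C=8$, if $|\Qh_k|\le\vmax$, $\ew>0$ and $m_k\ge(1+\sigma_w/\ew)^2$.
\end{enumerate}
\end{corollary}

Inequality \eqref{eqn:corrected} is \eqref{eqn:printed} with the factor $L$ restored. Any step size $\alpha\le1/L$ is covered on replacing $L$ by $1/\alpha$. In particular, if $L\le1$, the step size $1$ gives \eqref{eqn:printed} exactly as printed. Cases (a) and (b) ask nothing of the estimates beyond \eqref{eqn:mse}. The condition on the critic in (c) can always be met by clipping $\Qh_k$ to $[0,\vmax]$, which preserves \eqref{eqn:mse}.

\citet{liu2019} also conclude that the average squared gradient vanishes when the average estimation errors do. By Proposition~\ref{prop:example}(ii) this can fail for a fixed batch size. It holds as soon as the batches grow, at any rate.

\begin{corollary}\label{cor:limit}
Under the assumptions of Theorem~\ref{thm:main}, run the mini-batch update with deterministic sizes $m_k\to\infty$. If $\frac1K\sum_{k=1}^K(\ew^2+\eq^2)\to0$, then $\frac1K\sum_{k=1}^K\E\norm{\nabla R^{\theta_k}}^2\to0$.
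\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\section{DISCUSSION}

The proof of Theorem~\ref{thm:main} dispenses with four parts of the original argument: the abstract oracle theorem, the Lipschitz constant of the return, the second-moment estimate for $\wh_k$, and the variance bound. The last of these cannot be repaired under the stated assumptions, since the sampled update can have infinite variance (Appendix~\ref{app:example}).

About the MDP, the proof uses only Assumption~\ref{assum}, identity \eqref{eqn:pg}, and the bounds $|Q^\theta|\le\vmax$ and $0\le R^\theta\le\vmax$. It therefore applies to the augmented MDP of \citet{liu2019}, and to average-reward problems, whenever these hold. Because the errors $\xi_k$ are arbitrary, Theorem~\ref{thm:main} also permits dependent or reused samples. Our bounds on the sampling term do use fresh samples. Like the original theorem, ours takes the accuracy \eqref{eqn:mse} of the two estimates as given.

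\begin{thebibliography}{11}

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian2020}
A.~Ajalloeian and S.~U. Stich.
On the convergence of SGD with biased gradients.
arXiv:2008.00051, 2020.

\bibitem[Fatkhullin et~al.(2025)]{fatkhullin2025}
I.~Fatkhullin, F.~H\"ubler, and G.~Lan.
Can SGD handle heavy-tailed noise?
arXiv:2508.04860, 2025.

\bibitem[Friedlander and Schmidt(2012)]{friedlander2012}
M.~P. Friedlander and M.~Schmidt.
Hybrid deterministic-stochastic methods for data fitting.
\emph{SIAM Journal on Scientific Computing}, 34(3), 2012. arXiv:1104.2373.

\bibitem[Ghadimi and Lan(2013)]{ghadimi2013}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM Journal on Optimization}, 23(4), 2013.

\bibitem[Huang and Jiang(2022)]{huang2022}
J.~Huang and N.~Jiang.
On the convergence rate of off-policy policy optimization methods with density-ratio correction.
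In \emph{AISTATS}, 2022. arXiv:2106.00993.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{ICML}, 2002.

\bibitem[Li et~al.(2021)]{li2021}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik.
PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization.
In \emph{ICML}, 2021.

\bibitem[Liu et~al.(2019)]{liu2019}
Y.~Liu, A.~Swaminathan, A.~Agarwal, and E.~Brunskill.
Off-policy policy gradient with state distribution correction.
In \emph{UAI}, 2019. arXiv:1904.08473.

\bibitem[Liu(2026)]{zliu2026}
Z.~Liu.
In-expectation convergence of stochastic gradient methods under heavy-tailed noise.
arXiv:2606.00520, 2026.

\bibitem[Sutton et~al.(2000)]{sutton2000}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour.
Policy gradient methods for reinforcement learning with function approximation.
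In \emph{Advances in Neural Information Processing Systems 12}, 2000.

\bibitem[Xu et~al.(2021)]{xu2021}
T.~Xu, Z.~Yang, Z.~Wang, and Y.~Liang.
Doubly robust off-policy actor-critic: Convergence and optimality.
In \emph{ICML}, 2021. arXiv:2102.11866.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $k$, and write $g=\nabla R^{\theta_k}$, $w=w_{\theta_k}$, $Q=Q^{\theta_k}$, $\wh_k=w+u$ and $\Qh_k=Q+v$. Then $\wh_k\Qh_k-wQ=uQ+wv+uv$, so \eqref{eqn:pg}, \eqref{eqn:mse} and Cauchy--Schwarz give
\begin{equation}\label{eqn:error}
\norm{\zeta_k-g}\le H\,\E_\nu|uQ+wv+uv|+\norm{\xi_k}
\le H(\ew\vmax+\sigma_w\eq+\ew\eq)+\norm{\xi_k}.
\end{equation}
The squares of the four terms on the right sum to $\err+\norm{\xi_k}^2$. Hence $\norm{\zeta_k-g}^2\le4\err+4\norm{\xi_k}^2$.

For any $y\in\R^d$, smoothness gives
\begin{equation}\label{eqn:ascent}
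2L\big(R^{\theta_k+y/L}-R^{\theta_k}\big)
=2\int_0^1\inner{\nabla R^{\theta_k+ty/L}}{y}\,dt
\ge2\inner{g}{y}-\norm{y}^2
=\norm{g}^2-\norm{y-g}^2 .
\end{equation}
Let $D_k=\norm{g}^2-2L(R^{\theta_{k+1}}-R^{\theta_k})$. The choice $y=\zeta_k$ gives $D_k\le4\err+4\norm{\xi_k}^2$. The choice $y=g$ gives $D_k\le2L(R^{\theta_k+g/L}-R^{\theta_{k+1}})\le2L\vmax$. Sum over $k$, use $R^{\theta_{K+1}}-R^{\theta_1}\le\vmax$, and divide by $K$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:rate} and~\ref{cor:limit}}\label{app:cor}

Let $\E_k$ denote expectation over the $k$th batch, given everything that precedes it.

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The $k$th minimum in Theorem~\ref{thm:main} is at most $4\err+N_k$, where $N_k=\min\{4\norm{\xi_k}^2,2L\vmax\}$. It suffices to show that $\E_kN_k\le(C-4)\err$.

(a) Here $N_k=0$.

(b) Since $\wh_k$ and $\Qh_k$ are square integrable, $X_k$ is integrable. By the law of large numbers, $\xi_k\to0$ in probability as $m_k\to\infty$. As $N_k$ is bounded, $\E_kN_k\to0$, so it is at most $\err$ from some batch size on.

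(c) We have $\E_k\norm{\xi_k}^2\le\E_\nu\norm{X_k}^2/m_k\le H^2\vmax^2(\sigma_w+\ew)^2/m_k\le H^2\vmax^2\ew^2\le\err$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Put $b_k=H(\ew\vmax+\sigma_w\eq+\ew\eq)$, so that $\err\le b_k^2\le3\err$. Split $X_k$ into $w_{\theta_k}Q^{\theta_k}h_{\theta_k}$ and a remainder. The first part has second moment at most $H^2\vmax^2\sigma_w^2$. The remainder has expected norm at most $b_k$, as in \eqref{eqn:error}. Hence $\E_k\norm{\xi_k}\le H\vmax\sigma_w/\sqrt{m_k}+2b_k$. Since $\min\{x,y\}\le\sqrt{xy}$, the $k$th minimum in Theorem~\ref{thm:main} has expectation at most
\[
\sqrt{8L\vmax}\,\big(3b_k+H\vmax\sigma_w/\sqrt{m_k}\big).
\]
The averages of $\ew$, $\eq$ and $\ew\eq$ tend to zero by Cauchy--Schwarz, and the average of $m_k^{-1/2}$ tends to zero because $m_k\to\infty$.
\end{proof}

\section{Details for the Hard Example}\label{app:example}

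\begin{proof}[Proof of Proposition~\ref{prop:example}]
Write $\phi=c\theta$. With one state and $\gamma=1/2$,
\[
w_\theta=1,\qquad R^\theta=\tfrac13+\tfrac14\cos\phi,\qquad Q^\theta(a)=r(a)+R^\theta,\qquad \nabla R^\theta=-\tfrac c4\sin\phi .
\]
So $R^\theta$ is Lipschitz, and Assumption~\ref{assum} holds with $\gmax=c/4$, $\vmax=2$, $\numin=1/4$, $\sigma_w=1$ and $L=c^2/4$. Since $\wh_k=1$, normalizing the weights has no effect.

(i) The first iterate alone contributes $c^2/(16K)$ to the left side of \eqref{eqn:printed}. This exceeds the right side, $4/K$.

(ii) Let $m$ be the batch size and $\alpha\in(0,1/L]$ the step size. One step sends $\phi$ to $\phi'=\phi+c\alpha\zeta$. The function
\[
F(\phi)=\sin^2\phi+\E[\sin^2\phi'\mid\phi]
\]
is continuous and periodic, because the expectation is an average over $4^m$ equally likely batches. It is positive where $\sin\phi\ne0$. Where $\sin\phi=0$, the batch containing only the third action has $\zeta=c\cos\phi\,(\frac12+\frac14\cos\phi)$, and therefore
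\[
\phi'-\phi=\alpha L\cos\phi\,(2+\cos\phi)\in\{3\alpha L,\,-\alpha L\}.
\]
This displacement has absolute value in $(0,3]$, so $\sin\phi'\neq0$ and again $F(\phi)>0$. Thus $\kappa=\min F>0$. For every $k$ it follows that $\E\norm{\nabla R^{\theta_k}}^2+\E\norm{\nabla R^{\theta_{k+1}}}^2\ge c^2\kappa/16$, and the lower limit of the averages is at least $c^2\kappa/32$.
\end{proof}

\paragraph{Infinite variance}
Add to the example a state $s$, drawn afresh and uniformly from $(0,1)$ at every time, which affects neither rewards nor policies. For $\varepsilon>0$, let $\wh=1+\varepsilon s^{-1/3}$ and $\Qh=Q^\theta+\varepsilon s^{-1/3}$. Both mean squared errors equal $3\varepsilon^2$, but
\[
\E_\nu\norm{\wh\Qh h_\theta}^2\ge\frac{c^2\varepsilon^4}{2}\int_0^1s^{-4/3}\,ds=\infty .
\]

\paragraph{Comparison with the original proof}
In Appendix~B of \citet{liu2019}, the factor $L$ is lost when $\eta=1/L$ is substituted into $1/(\eta-L\eta^2/2)$. The sampling term is lost in the variance estimate, which compares the sampled direction with the sampled value of $wQh$ instead of its mean. That estimate also bounds $\E_\nu[\wh^2(\Qh-Q)^2]$ by a product of second moments, which the preceding paragraph rules out.

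\section{Details for Normalized Weights}\label{app:norm}

Suppose that $\wh_k>0$, as in the implementation of \citet{liu2019}, and that the actor moves along $\zeta_k/z_k$. Here $z_k$ is the mean of $\wh_k$ over the same batch, or $\E_\nu[\wh_k]$ for the exact update. Theorem~\ref{thm:main} applies as it stands, with the error $\xi_k'=\zeta_k/z_k-\E_\nu[X_k]$. Only the constants in Corollary~\ref{cor:rate}, and the threshold in its case (b), change.

\begin{proposition}
With normalized weights, \eqref{eqn:corrected} holds in case (c) with $C=28$. In cases (a) and (b) it holds with $C=113$ if every $\ew\le1/2$, and with $C=\max\{113,\ 4+8L/(H^2\vmax)\}$ in general.
\end{proposition}

\begin{proof}
Take $b_k$ from Appendix~\ref{app:cor}, and let $N_k'=\min\{4\norm{\xi_k'}^2,2L\vmax\}$. As before, we need $\E_kN_k'\le(C-4)\err$. Since $\E_\nu[w_{\theta_k}]=1$, we have $|1-\E_\nu[\wh_k]|\le\ew$ and $\norm{\E_\nu[X_k]}\le H\vmax+b_k$.

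If $\ew>1/2$, then $N_k'\le8L\vmax\ew^2\le8L\err/(H^2\vmax)$. If $\ew\le1/2$, the exact update has $\norm{\xi_k'}\le2\ew(H\vmax+b_k)\le3b_k$, so $N_k'\le108\err$. The mini-batch value of $\xi_k'$ converges in probability to the exact one, so $\E_kN_k'\le109\err$ for all large $m_k$. This settles (a) and (b).

In case (c), $\zeta_k/z_k$ is a weighted average of vectors of norm at most $H\vmax$. Hence $\norm{\xi_k'}\le\norm{\xi_k}+H\vmax|1-z_k|$. Now $\E_k\norm{\xi_k}^2\le\err$ and $\E_k(1-z_k)^2\le\ew^2+(\sigma_w+\ew)^2/m_k\le2\ew^2$. Therefore $\E_k\norm{\xi_k'}^2\le6\err$ and $\E_kN_k'\le24\err$.
\end{proof}

\section{Details for the Policy Gradient Identity}\label{app:pg}

The action set is finite because $\numin>0$. For bounded measurable $f$, the definition of $d^\theta$ gives
\[
\E_{d^\theta}[f]=(1-\gamma)\,\E_{p_0}[f]+\gamma\,\E_{s\sim d^\theta,\,a\sim\pi_\theta,\,s'\sim P(\cdot|s,a)}[f(s')].
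\]
Take $f(s)=\sum_a\pi_{\theta'}(a|s)Q^{\theta'}(s,a)$. Using $\gamma\,\E[f(s')\mid s,a]=Q^{\theta'}(s,a)-r(s,a)$ and $\E_{s\sim d^\theta,a\sim\pi_\theta}[r]=R^\theta$, we obtain the performance difference identity of \citet{kakade2002}:
\[
R^{\theta'}-R^\theta=\E_{s\sim d^\theta}\sum_a\big(\pi_{\theta'}(a|s)-\pi_\theta(a|s)\big)\,Q^{\theta'}(s,a).
\]
For every initial distribution, the right side is at most $|\mathcal{A}|\gmax\vmax\norm{\theta'-\theta}$ in absolute value. Taking $P(\cdot|s,a)$ as the initial distribution shows that $Q^\theta(s,a)$ is continuous in $\theta$. Now put $\theta'=\theta+ty$, divide by $t$, and let $t\to0$. Dominated convergence yields $\nabla R^\theta=\E_{s\sim d^\theta}\sum_a\nabla_\theta\pi_\theta(a|s)\,Q^\theta(s,a)$, which is \eqref{eqn:pg} after a change of measure.

\end{document}
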